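\documentclass[reqno,12pt]{amsart}

\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\up}{{\uparrow}}
\DeclareMathOperator{\Cyl}{Cyl}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tp}{top}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Stimulus Spaces of Connected Neural Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
What does a neural code reveal about its stimulus space if the receptive fields are only known to be open and connected? We answer this question for compact connected PL manifolds of any dimension $d\geq3$. A class of such $d$-manifolds is the class of stimulus spaces of a single code if and only if it is recursively enumerable and contains every such $d$-manifold that maps to one of its members surjectively on fundamental groups. For example, one code is realized by every closed $3$-manifold except the sphere, and there is a fixed code whose realizability on lens spaces is undecidable. These codes necessarily omit the empty codeword.
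\end{abstract}

\maketitle

\section{Introduction}
Consider $n$ neurons that respond to stimuli from a space $X$. In the model of Curto, Itskov, Veliz-Cuba and Youngs \cite{ring}, neuron $i\in[n]$ fires on a \emph{receptive field} $U_i\subseteq X$, so that a stimulus $x$ produces the codeword
\[
\sigma(x)=\{i\in[n]:x\in U_i\}.
\]
We say that $X$ \emph{realizes} a code $\cC\subseteq2^{[n]}$, or is a \emph{stimulus space} of $\cC$, if $\cC=\{\sigma(x):x\in X\}$ for some connected open sets $U_1,\dots,U_n$. The empty set counts as connected. The motivating question of \cite{ring} is which features of $X$ can be inferred from $\cC$ alone.

Mulas and Tran \cite{MT} studied the case where $X=\R^d$ and $\emptyset\in\cC$. They showed that $\cC$ is realizable in some dimension exactly when, for each $i$, the codewords containing $i$ form a connected poset under inclusion, and that dimension $3$ then suffices. This suggests that connected receptive fields say almost nothing about the stimulus space. They also remark that their results persist when $\emptyset\notin\cC$. That is so if $X$ may be shrunk to the union of the fields, but not if the fields must cover a prescribed space. The code $\{1,2,3,12,13,23\}$ passes their test, and no $\R^d$ realizes it (Example~\ref{ex:faces}).

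This paper determines exactly what a code can say about a compact manifold of dimension at least $3$ that its fields cover. Throughout, a \emph{manifold} is a compact connected piecewise linear (PL) manifold, possibly with boundary. For path-connected spaces we write
\[
X\succeq Y
\]
if some continuous map $X\to Y$ is surjective on fundamental groups. We regard a poset as a space through its order complex. A \emph{model} of $\cC$ is a finite connected poset $P$ with an order-preserving surjection $\sigma:P\to\cC$ such that $\{p:i\in\sigma(p)\}$ is connected for every $i$.

\begin{proposition}[Realizability on a manifold]\label{prop:main}
A manifold $M$ of dimension at least $3$ realizes a code $\cC\subseteq 2^{[n]}$ if and only if $M\succeq P$ for some model $P$ of $\cC$. The model can be chosen of dimension at most $n$. The same holds for closed connected receptive fields.
\end{proposition}

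Two restrictions on the stimulus spaces of a code follow: they are closed upwards under $\succeq$, and an algorithm can list them. Our main result is that in each dimension there are no other restrictions. Call a class of manifolds \emph{recursively enumerable} if some algorithm lists triangulations of exactly its members, up to PL homeomorphism.

\begin{theorem}[Stimulus spaces of connected codes]\label{thm:main}
\
\begin{itemize}
\item[(a)] Fix $d\geq3$. A class $\cM$ of $d$-manifolds is the class of all $d$-manifolds realizing some fixed code if and only if $\cM$ is recursively enumerable and contains every $d$-manifold $M$ such that $M\succeq N$ for some $N\in\cM$.
\item[(b)] A nonempty class $\cM$ is the class of all manifolds of dimension at least $3$ realizing some fixed code if and only if there is a computable sequence $N_1,N_2,\dots$ of finite connected simplicial complexes of bounded dimension such that
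\[
\cM=\{M:\dim M\geq3\text{ and }M\succeq N_k\text{ for some }k\}.
\]
\end{itemize}
\end{theorem}

Thus a single code on finitely many neurons can express an infinite list of unrelated alternatives.

\begin{corollary}\label{cor:main}
\
\begin{itemize}
\item[(a)] There is a code that is realized by every closed $3$-manifold except $S^3$. For $d\geq4$, no code is realized by precisely those closed $d$-manifolds that are not simply connected.
\item[(b)] There is a code that is realized by the exterior of a PL knot in $S^3$ if and only if the knot is nontrivial.
\item[(c)] A set of primes has the form $\{p:\text{the lens space }L(p,1)\text{ realizes }\cC\}$ for some code $\cC$ if and only if it is recursively enumerable. In particular, realizability on lens spaces is undecidable for some fixed code.
\end{itemize}
\end{corollary}

Earlier inferences about the stimulus space rely on convexity or on good covers. Under either assumption the nerve theorem recovers the homotopy type of the union of the fields \cite{CI,ring}. Chen, Frick and Shiu \cite{CFS} characterized good-cover codes and proved that recognizing them is undecidable, and Tancer and Tonkonog \cite{TT} proved undecidability for nerves of good covers in $\R^d$, $d\geq5$. For connected fields, Cruz, Giusti, Itskov and Kronholm \cite{CGIK} realized every code containing all singletons in a subset of $\R^3$, before the characterization in \cite{MT}.

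Proposition~\ref{prop:main} is close to a theorem of Walsh \cite{Walsh}: a map from a compact connected PL manifold of dimension at least $3$ to a compact connected polyhedron is homotopic to a surjection with connected fibres exactly when it is surjective on fundamental groups. The sufficiency in Proposition~\ref{prop:main} is a finite version of that theorem. We prove it directly, with tubes as in \cite{MT}. To our knowledge, Theorem~\ref{thm:main} is new.

Connected codes are also related to spatial logics with a connectedness predicate. Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev \cite{KNPZ} proved that several such logics are undecidable in the plane, and over polyhedra in every higher dimension. We borrow their idea of using the connectedness of one large set to force a contact for every component of another. They left the case of regular closed sets in $\R^d$, $d\geq3$, open. Example~\ref{ex:logic} settles it as a by-product of Proposition~\ref{prop:main}.

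The proof of Theorem~\ref{thm:main} runs as follows. The code makes each point of $M$ carry an address in a complex that contains all the $N_k$. Addresses are recorded by winding numbers, so finitely many neurons suffice. They are checked by a computation in a product of two free groups, based on the theorems of Higman \cite{Higman} and Mihailova \cite{Mih}; such a product is used as a register in the same spirit in \cite{MS}. The main difficulty is that loops in $M$ can make winding numbers ambiguous, and no code can forbid loops. We show that either $\pi_1(M)$ has a free quotient of large rank, in which case $M\succeq N_1$ anyway, or only boundedly many addresses are ambiguous, in which case the errors can be repaired.

The codes we construct are very large. They delimit what can be inferred in principle and are not proposed as models of recorded activity. Theorem~\ref{thm:main} does not cover surfaces or noncompact spaces. A natural open problem is to find its analogue for receptive fields that are simply connected, or contractible, with no condition on their intersections.

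\section{Proof of the main results}

All maps between posets preserve order. We write $\up y=\{y':y'\geq y\}$, and we say that $p$ lies \emph{over} $y$ if it is mapped to $y$. A simplicial graph is identified with its poset of vertices and edges.

We use some standard facts about finite posets \cite{Barmak}. Products of posets correspond to products of spaces, and maps $f\leq g$ are homotopic. The \emph{cylinder} $\Cyl(g)$ of a map $g:\Lambda\to Y$ is $Y\sqcup\Lambda$ with the additional relations $y<\lambda$ whenever $y\leq g(\lambda)$. It contains $\Lambda$ as an up-set, and the retraction $\Cyl(g)\to Y$ extending $g$ is a homotopy equivalence.

\begin{definition}
A \emph{walk} in a poset $Y$ is a finite sequence in which consecutive entries are comparable or equal. Let $F(Y)$ be the free group on the pairs $y<y'$. The \emph{word} of a walk is the element of $F(Y)$ obtained by reading a generator at each upward step and an inverse generator at each downward step.
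\end{definition}

Two walks with the same start and the same word become equal after repetitions and backtracks are deleted. In particular, they have the same end. A walk also defines a map from a path graph to $Y$: the vertices go to the successive entries, and each edge goes to the larger of the images of its ends.

Our first lemma is well known.

\begin{lemma}\label{lem:nerve}
If a connected metrizable space $X$ is covered by nonempty path-connected open sets with nerve $K$, then $X\succeq K$.
\end{lemma}
\begin{proof}
A partition of unity gives a map $X\to K$ that sends each point into the simplex spanned by the sets containing it. Given an edge loop $B_0,\dots,B_m$ in $K$, choose a loop in $X$ made of consecutive paths in $B_0,\dots,B_m$. Its image is homotopic to the edge loop by linear homotopies.
\end{proof}

In a code every receptive field must be connected. The next lemma lets us impose connectedness only where we want it.

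\begin{lemma}\label{lem:rules}
Let $Y$ be a finite poset, $\mathcal W$ a family of nonempty up-sets, and $\mathcal R$ a family of pairs $(A,B)$ of up-sets with $B\subseteq A$. Call a map $f:P\to Y$ from a finite connected poset a \emph{solution} if
\begin{itemize}
\item $f^{-1}(W)$ is nonempty and connected for every $W\in\mathcal W$, and
\item each component of $f^{-1}(A)$ meets $f^{-1}(B)$, for every $(A,B)\in\mathcal R$.
\end{itemize}
There is a code $\cC$ such that every model of $\cC$ is the domain of a solution, and the domain of every surjective solution is homotopy equivalent to a model of $\cC$.
\end{lemma}
\begin{proof}
Let $I$ be the poset on $\{-2,-1,0,1,2\}$ in which each odd number lies below its two neighbours. For $\epsilon=\pm1$ put $I_\epsilon=\{0,\epsilon,2\epsilon\}$. Take one neuron for each of the following up-sets of $Y\times I$:
\begin{gather*}
W\times I,\qquad Y\times\up t,\qquad(\up y\times I)\cup(Y\times\{2\epsilon\}),\\
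(A\times I_{-\epsilon})\cup(B\times I)\cup(Y\times\{2\epsilon\}).
\end{gather*}
Here $W\in\mathcal W$, $t\in I$, $y\in Y$, $\epsilon=\pm1$ and $(A,B)\in\mathcal R$. Let $\cC$ consist of the codewords of the elements of $Y\times I$. Every set $\up y\times\up t$ is an intersection of listed sets, so $\cC\cong Y\times I$ as posets.

Let $P\to Y\times I$ be a model, and let $f$ be its first coordinate. The first condition is clear. Let $p\in f^{-1}(A)$, and choose $\epsilon$ so that the second coordinate of $p$ lies in $I_{-\epsilon}$. Over the last listed set there is a walk from $p$ to an element with second coordinate $2\epsilon$. Before getting there it must reach second coordinate $\epsilon$. At the first such time it is over $B$, and until then it is over $A$. So $f$ is a solution.

Conversely, let $f$ be a surjective solution. Under $f\times\mathrm{id}:P\times I\to Y\times I$ every listed set has a connected preimage. Thus $P\times I$ is a model, and $I$ is contractible.
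\end{proof}

We also need Higman's theorem \cite{Higman}: a finitely generated group with a recursively enumerable set of relators embeds in a finitely presented group. The next lemma combines it with Mihailova's construction \cite{Mih}.

\begin{lemma}\label{lem:higman}
Let $F_0$ be a finitely generated free group and let $L\subseteq F_0$ be recursively enumerable. There are a finitely generated free group $F\supseteq F_0$, an element $x\in F$, and finitely generated subgroups $H_2,H_3\leq F\times F$ such that for all $w\in F_0$,
\[
w\in L\iff(1,1)\in(wx,1)H_2H_3.
\]
The same $F$ and $x$ can be used for finitely many sets $L$.
\end{lemma}
\begin{proof}
Let $F_1=F_0*\langle x\rangle$ and $H=\langle wxw^{-1}:w\in L\rangle$. Form the double $F_1*_HF_1'$, where $F_1'$ is a copy of $F_1$, and embed it in a finitely presented group $\Pi$. Choose a finite presentation of $\Pi$ whose generators include the bases of $F_1$ and $F_1'$, and let $F$ be free on these generators. Put
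\[
H_2=F_0\times F_1',\qquad H_3=\{(u,v)\in F\times F:u=v\text{ in }\Pi\}.
\]
The group $H_3$ is generated by the pairs $(s,s)$ for generators $s$ and the pairs $(u,1)$ for relators $u$.

Since $F_1\cap F_1'=H$ in the double, the condition $(1,1)\in(wx,1)H_2H_3$ says that $wxu\in H$ for some $u\in F_0$. Killing $x$ shows that $u=w^{-1}$. The conjugates of $x$ by elements of $F_0$ freely generate the kernel of $F_1\to F_0$, so $wxw^{-1}\in H$ exactly when $w\in L$. For the last assertion, pad the presentations with redundant generators.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

\emph{Necessity.} Let $U_1,\dots,U_n\subseteq M$ be connected sets with code $\cC$, all open or all closed. For $\tau\in\cC$ let $A_\tau=\{x:\sigma(x)=\tau\}$. If $\tau$ and $\nu$ are incomparable, then neither of $A_\tau,A_\nu$ meets the closure of the other. Fix a metric on $M$ and put
\[
O_\tau=\{x:\operatorname{dist}(x,A_\tau)<\operatorname{dist}(x,A_\nu)\text{ for all }\nu\in\cC\text{ incomparable with }\tau\}.
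\]
This is an open neighbourhood of $A_\tau$, and incomparable codewords have disjoint neighbourhoods.

Cover $M$ by the components of $O_\tau$ that meet $A_\tau$, for all $\tau\in\cC$, and label each of them by $\tau$. Let $K$ be the nerve of this indexed cover. By Lemma~\ref{lem:nerve}, $M\succeq K$. The labels on a simplex form a strict chain, so $\dim K\leq n$. The members of the cover whose labels contain $i$ cover $U_i$, and each of them meets $U_i$. Hence they span a connected subcomplex of $K$.

The complex $K$ may be infinite. Choose a finite subcover, and for each vertex $v$ choose a vertex $\delta(v)$ of the subcover that is equal or adjacent to $v$. Identify vertices with the same label and the same value of $\delta$, and let $K'$ be the finite complex formed by the images of the simplices of $K$. Every edge of $K'$ lifts to $K$. Two identified vertices $v,v'$ are joined by the path $v,\delta(v),v'$, whose image is null-homotopic. Therefore $K\succeq K'$. Label each simplex of $K'$ by the largest label of its vertices. The face poset of $K'$ is then a model of dimension at most $n$, and $M\succeq K'$.

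\smallskip
\emph{Sufficiency.} Let $K$ be the order complex of a model, and let $f:M\to K$ be surjective on $\pi_1$. There is a map $j$ from the $1$-skeleton of $K$ to the interior of $M$ such that $fj$ is homotopic to the inclusion. Since $\dim M\geq3$, we may take $j$ to be a PL embedding. By homotopy extension and relative PL approximation, we may assume that $f$ is PL and that $fj$ equals the inclusion.

For a vertex $v$ of $K$, let $V_v$ be the preimage of its open star. These open sets have polyhedral complements, and thus finitely many components. They have two further properties.
\begin{itemize}
\item[(1)] For every $x\in M$, the set $\{v:x\in V_v\}$ is a nonempty simplex of $K$.
\item[(2)] Each $V_v$ has a distinguished component $B_v$, and $B_u\cap B_v\neq\emptyset$ for every edge $uv$.
\end{itemize}
For (2), take the component containing $j(v)$.

Suppose that $u$ and $v$ are equal or adjacent and that $\gamma\subset V_u$ is a PL arc or a point. Triangulate $M$ so that $\gamma$ is a full subcomplex and every $V_w$ is a union of open simplices. Let $\lambda$ be the simplexwise linear function equal to $0$ at the vertices of $\gamma$ and to $1$ at the other vertices. The tube $T=\{\lambda\leq1/2\}$ lies in $V_u$. Add $\{\lambda<1/2\}$ to $V_v$, and remove $T$ from every $V_w$ with $w\neq u,v$.

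This operation preserves (1). Rescaling $\lambda$ gives a homeomorphism $M\setminus\gamma\to M\setminus T$ that keeps each point in its open simplex. In dimension at least $3$, removing $\gamma$ from a nonempty connected open set leaves it nonempty and connected. So the operation preserves (2) and creates no new components.

Suppose some component is not distinguished. As $M$ is connected, some undistinguished component $B$ of some $V_v$ meets some $B_u$, and $uv$ is an edge by (1). Apply the operation to an arc in $B_u$ from $B$ to $B_v$. This merges $B$ with $B_v$. After finitely many steps every $V_v$ is connected. Finally, for each $u$, apply the operation with $v=u$ and $\gamma$ a point. Now each $V_u$ contains a nonempty open set that meets no other $V_w$.

Put $U_i=\bigcup_{v:\,i\in\sigma(v)}V_v$. It is connected by (2) and the definition of a model. By (1), the codeword of a point is the label of the largest element of a chain, so it belongs to $\cC$. Every element of $\cC$ occurs, and it does so on an open set.

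To obtain closed fields, triangulate $M$ so that each $U_i$ is a union of open simplices. Replace $U_i$ by its deformation retract, the subcomplex of the barycentric subdivision spanned by the barycentres in $U_i$. A point in the open simplex given by a chain $s_0\subset\dots\subset s_m$ then receives the old codeword of the barycentre of $s_0$. The code is unchanged. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The construction has two stages. Proposition~\ref{prop:walks} shows that a code can demand walks whose words lie in arbitrary recursively enumerable sets. Proposition~\ref{prop:address} uses such walks to force a map to one of the $N_k$. Both stages tolerate a bounded number of independent loops, in the following sense.

\begin{definition}
Let $r\geq1$. A finite connected poset $P$ is \emph{$r$-small} if $\pi_1(P)$ has no free quotient of rank $r$. Equivalently, every homomorphism from $\pi_1(P)$ to a free group has image of rank less than $r$.
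\end{definition}

\begin{definition}
A \emph{walk system} consists of a finite connected poset $Y$, an element $y_*\in Y$, and a finite family of pairs $(y_a,L_a)$, where $y_a\in Y$ and $L_a\subseteq F(Y)$ is recursively enumerable. A map $f:P\to Y$ from a finite connected poset is \emph{admissible} if
\begin{itemize}
\item $f^{-1}(\up y_*)$ is nonempty and connected, and
\item for every $a$, each component of $f^{-1}(\up y_a)$ contains the start of a walk in $P$ whose image runs from $y_a$ to $y_*$ and has its word in $L_a$.
\end{itemize}
The map is \emph{full} if every pair $y\leq y'$ is the image of a pair $p\leq p'$.
\end{definition}

\begin{proposition}\label{prop:walks}
For every walk system and every $r\geq1$ there is a code $\cC$ such that
\begin{itemize}
\item[(i)] every $r$-small model of $\cC$ has an admissible map, and
\item[(ii)] every poset with a full admissible map is homotopy equivalent to a model of $\cC$.
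\end{itemize}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:higman} to $F_0=F(Y)$ and the sets $L_a$. Let $R$ be a finite connected simplicial graph with base vertex $*$ and fundamental group $F^{(1)}*\dots*F^{(2r)}$, a free product of $2r$ copies of $F$. Put $Y_1=Y\times R\times R$. A walk in $Y_1$ with both ends in $Y\times\{(*,*)\}$ determines a \emph{monodromy} in $\pi_1(R)\times\pi_1(R)$.

For each $a$ and each $j\in[2r]$ we define three graphs that map to $Y_1$, each with an entrance vertex and an exit vertex. Elements of $F$ are read in the copy $F^{(j)}$, and $H_2,H_3$ are the subgroups associated with $L_a$.
\begin{itemize}
\item $\Lambda_1$ is a subdivision of the comparability graph of $Y$, with entrance $y_a$ and exit $y_*$. The vertex $y$ maps to $(y,*,*)$. The edge $y<y'$ follows a walk that steps from $(y,*,*)$ to $(y',*,*)$ and then runs around a loop in the first factor $R$ representing the generator $(y<y')\in F_0$.
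\item $\Lambda_2$ is an arc from its entrance to its exit, with a bouquet of circles attached at the exit. It maps to $\{y_*\}\times R\times R$. The arc has monodromy $(x,1)$, and the monodromies of the circles generate $H_2$.
\item $\Lambda_3$ is a bouquet over $\{y_*\}\times R\times R$ whose monodromies generate $H_3$. Its base vertex is both entrance and exit.
\end{itemize}
A walk from entrance to exit in $\Lambda_1$ has monodromy $(w,1)$, where $w$ is the word of its image in $Y$. The monodromies of such walks in $\Lambda_2$ and $\Lambda_3$ are exactly the elements of $(x,1)H_2$ and $H_3$, respectively.

Take the disjoint union of all these graphs and of one copy $Z$ of $Y$, mapped to $Y\times\{(*,*)\}$. For each $(a,j)$ add four maximal elements, called \emph{connectors}:
\begin{itemize}
\item $e_0$ above $y_a\in Z$ and the entrance of $\Lambda_1$;
\item $e_i$ above the exit of $\Lambda_i$ and the entrance of $\Lambda_{i+1}$, for $i=1,2$;
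\item $e_3$ above the exit of $\Lambda_3$ and $y_*\in Z$.
\end{itemize}
Map each connector to the common image of the two elements that it joins. This gives a poset $\Lambda$ and a map $g:\Lambda\to Y_1$. Let $Y'=\Cyl(g)$, and let $\rho:Y'\to Y_1\to Y$ be the projection. Let $Z^+$ be $Z$ together with all the connectors $e_0$ and $e_3$. We take $\cC$ to be the code that Lemma~\ref{lem:rules} gives for $Y'$, where $\mathcal W=\{Z^+,\rho^{-1}(\up y_*)\}$ and $\mathcal R$ consists of the pairs
\[
\bigl(\rho^{-1}(\up y_a),\{e_0\}\bigr),\qquad\bigl(\Lambda_i\cup\{e_{i-1},e_i\},\{e_i\}\bigr)\quad(i=1,2,3)
\]
for all $(a,j)$.

\smallskip
\emph{Proof of (i).} Let $P\to Y'$ be a solution with $P$ $r$-small, and let $f:P\to Y$ be its composite with $\rho$. The first condition of admissibility is imposed by $\mathcal W$. Base $P$ at an element over $Z^+$. The two projections to $R$ send $\pi_1(P)$ onto subgroups $G_1,G_2$ of rank less than $r$. By the Kurosh subgroup theorem \cite{LS}, $G_t$ has a free product decomposition in which conjugates of the nontrivial groups $G_t\cap F^{(j)}$ occur as distinct factors. So fewer than $r$ of these groups are nontrivial, for each $t=1,2$. Fix $j$ with
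\[
G_1\cap F^{(j)}=G_2\cap F^{(j)}=1.
\]

Consider the graphs and connectors for $(a,j)$. Any component of $f^{-1}(\up y_a)$ contains an element $p_0$ over $e_0$. For $i=1,2,3$ in turn, the rules give a walk $\alpha_i$ over $\Lambda_i\cup\{e_{i-1},e_i\}$ from $p_{i-1}$ to an element $p_i$ over $e_i$. Replacing the connectors by the entrance and exit turns its image into a walk in $\Lambda_i$, without changing the image in $Y_1$. Let $w$ be the word of $f(\alpha_1)$. The monodromy of $\alpha_1\alpha_2\alpha_3$ then lies in $(wx,1)H_2H_3\subseteq F^{(j)}\times F^{(j)}$.

Both $p_0$ and $p_3$ are joined to the base point over $Z^+$, where the projections to $R$ are constant. Hence this monodromy also lies in $G_1\times G_2$, and so it is trivial. Lemma~\ref{lem:higman} gives $w\in L_a$. Since $f(\alpha_1)$ runs from $y_a$ to $y_*$, the map $f$ is admissible.

\smallskip
\emph{Proof of (ii).} Let $f:P\to Y$ be full and admissible. Let $T$ be a finite subtree of the universal cover of $R$, rooted over $*$. We take it large enough to map onto $R$ and to contain the finitely many lifts used below. Then $P_1=P\times T\times T$ maps onto $Y_1$. We build a poset $\Theta$ with maps to $\Lambda$ and to $P_1$ that agree in $Y_1$. Start with a copy $Z'$ of $P$, mapped to $Z$ by $f$ and to $P_1$ with both tree coordinates at the root.

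For each $(a,j)$ and each component of $f^{-1}(\up y_a)$, do the following. Choose a walk $\alpha$ given by admissibility, say from $p$ to $p'$. By inserting detours that are then retraced, we may assume that $\alpha$ uses every pair of distinct comparable elements of $P$. Its image traces a walk $\gamma_1$ from entrance to exit in $\Lambda_1$, which visits every element because $f$ is full. By Lemma~\ref{lem:higman} there are walks $\gamma_2,\gamma_3$ from entrance to exit in $\Lambda_2,\Lambda_3$ that make the total monodromy trivial. We may assume that they also visit every element.

Lift each $\gamma_i$ to the fibre product $\Lambda_i\times_{Y_1}P_1$. The $P$-coordinate follows $\alpha$ during $\gamma_1$, which pauses whenever $f(\alpha)$ does, and afterwards it stays at $p'$. The tree coordinates start at the root and are given by consecutive path lifting. They end at the root, as the total monodromy is trivial. Add to $\Theta$ a new copy $\Theta_i$ of the connected subposet visited by the $i$-th lift. Then add four connectors over $e_0,\dots,e_3$, joining $p\in Z'$, the ends of the three lifts, and $p'\in Z'$ in the same pattern as in $\Lambda$.

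Let $P'=\Cyl(\Theta\to P_1)$. Then $P'\simeq P$, and the induced map $P'\to Y'$ is surjective. We check that it is a solution. The preimage of $Z^+$ is $Z'$ with connectors attached, so it is connected. For $y\in Y$, the components over $\rho^{-1}(\up y)$ correspond to the components of $f^{-1}(\up y)$. So there is only one when $y=y_*$, and each contains the required connectors when $y=y_a$. Finally, each component over $\Lambda_i\cup\{e_{i-1},e_i\}$ is a poset $\Theta_i$ with its two connectors. Lemma~\ref{lem:rules} completes the proof.
\end{proof}

\begin{proposition}\label{prop:address}
Let $N_1,N_2,\dots$ be a computable sequence of finite connected simplicial complexes of bounded dimension, and let $r\geq1$. There is a walk system such that
\begin{itemize}
\item[(i)] every $r$-small poset $P$ with an admissible map satisfies $P\succeq N_k$ for some $k$, and
\item[(ii)] every $N_k$ is homotopy equivalent to a poset with a full admissible map.
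\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: a complex containing all the $N_k$.} Choose $D\geq2$ larger than every $\dim N_k$, and put $b=2r(D+1)$. Pick a vertex $v_k$ of $N_k$. Let $N_k^+$ be $N_k\times[1,b]$ together with a cone over $\{v_k\}\times[1,b]$, with apex $o$. Then $N_k^+\simeq N_k$. For $l\in[b]$, the \emph{$l$-th layer} is $N_k\times\{l\}$ together with the segment from $(v_k,l)$ to $o$. Different layers meet only in $o$, and the inclusion of each layer in $N_k^+$ is a homotopy equivalence. Triangulate $N_k^+$ computably, with the layers as subcomplexes.

Let $X_0$ be the wedge of all the $N_k^+$ at $o$. It has dimension at most $D$. Let $X$ be an iterated barycentric subdivision of $X_0$, so fine that every barycentric coordinate of $X_0$ varies by at most $1/(2b(D+1))$ on each simplex of $X$. We claim the following.
\begin{itemize}
\item[$(*)$] If $S$ is a union of fewer than $b$ closed vertex stars of $X$, then some map $\kappa:X\to X$ homotopic to the identity is constant on $S$.
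\end{itemize}
Indeed, on a component of $S$ each barycentric coordinate of $X_0$ varies by less than $1/(D+1)$, while at any point some coordinate is at least $1/(D+1)$. So each component lies in an open star of $X_0$. The inclusion $S\to X$ is therefore null-homotopic, and homotopy extension gives $\kappa$.

As $X$ is a barycentric subdivision, its vertices have colours $0,\dots,D$ that are distinct on each simplex. Recolour $o$ with a new colour $D+1$. Number the vertices computably by distinct positive integers $\nu(v)$, and define the \emph{address} of $v$ to be
\[
m(v)=\bigl(\nu(v),\nu(v)^2,\dots,\nu(v)^{2r}\bigr)\in\Z^{2r}.
\]
By the Vandermonde determinant, any $2r$ distinct addresses are affinely independent.

\smallskip
\emph{Step 2: folding $X$ onto a finite poset.} Let $\Gamma$ be a simplicial graph formed by a bouquet of $2r$ oriented circles and two pendant edges at its centre. Call the free ends of these edges $0$ and $1$. Mark one positively directed vertex--edge step on each circle. The signed numbers of times that a walk in $\Gamma$ takes the marked steps form its \emph{displacement} in $\Z^{2r}$.

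For each vertex $v$ of $X$, let $J_v$ be a path graph with ends $0$ and $1$, together with a map $\omega_v:J_v\to\Gamma$ that sends edges onto edges, as follows. It goes from $0$ to the centre, then $\nu(v)^t$ times around the $t$-th circle for $t=1,\dots,2r$, and then to $1$. Its displacement is $m(v)$.

For a tuple $z\in\prod_vJ_v$, put $\supp z=\{v:z_v\neq0\}$ and $\tp z=\{v:z_v=1\}$. Let
\[
E=\{z:\supp z\text{ is a simplex of }X\text{ and }\tp z\neq\emptyset\},
\]
with the product order. Let $E_k$ be the finite part of $E$ supported in $N_k^+$. It is the face poset of a cubical subdivision of the set of nonnegative vectors whose support is a simplex of $X$ in $N_k^+$ and whose largest coordinate is $1$. Radial projection identifies this set with $N_k^+$. Write $\hat v\in E$ for the tuple with support $\{v\}$.

Define $h:E\to\Gamma^{D+2}$ by $h(z)_c=\omega_v(z_v)$ if $\supp z$ has a vertex $v$ of colour $c$, and $h(z)_c=0$ otherwise. Put
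\[
Y=h(E),\qquad y_*=h(\hat o).
\]
The poset $Y$ is finite and connected. The map $h$ sends the elements below $z$ bijectively onto the elements below $h(z)$. Since $o$ has its own colour, $h^{-1}(y_*)=\{\hat o\}$. Hence $h^{-1}(\up y_*)=\up\hat o$, and every $z$ in this set has $\tp z=\{o\}$.

A walk in $Y$ has a displacement in $(\Z^{2r})^{D+2}$, which depends only on its word. Write $\Delta(y,y')$ for the displacement of a step $y\leq y'$. A chain in $\Gamma$ has at most two elements, so $\Delta$ is additive along chains. In particular, a closed walk in $\up y$ has displacement zero.

For $z\in E$, let $\pos(z)_c$ be the displacement of $\omega_v$ from $0$ to $z_v$ if $\supp z$ has a vertex $v$ of colour $c$, and let it be $0$ otherwise. The image of any walk from $z$ to $z'$ has displacement $\pos(z')-\pos(z)$. If $v\in\tp z$ has colour $c$, then $\pos(z)_c=m(v)$.

\smallskip
\emph{Step 3: the walk system.} For $y\in Y$, let $L_y$ be the set of words of the walks $h(\gamma)$, where $\gamma$ is a walk in $E$ from an element over $y$ to $\hat o$.

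An oriented edge $uv$ of $X$ gives a walk in $E$ from $\hat u$ to $\hat v$: first move $z_v$ from $0$ to $1$, and then move $z_u$ from $1$ to $0$. Along this walk $\tp z$ takes the successive values $\{u\}$, $\{u,v\}$, $\{v\}$. For each $k$ and each layer of $N_k^+$, compute finitely many edge loops at $o$ in that layer that generate $\pi_1(N_k^+,o)$. Let $\ell_1,\dots,\ell_q$ be the resulting walks in $E_k$, for all layers together. The vertex $o$ lies in a $2$-simplex of $N_k^+$, so $E_k$ contains a chain $\hat o<z'<z''$ in which $z''$ is a square. Let $\theta$ be the walk $\hat o,z',z'',\hat o$, and define the \emph{tour}
\[
\tau_k=\ell_1\theta\,\ell_2\theta\cdots\ell_q\theta.
\]
Let $L_*$ be the set of words of the walks $h(\tau_k)$, for $k\geq1$.

The walk system consists of $Y$, $y_*$, the pairs $(y,L_y)$ for $y\in Y$, and the pair $(y_*,L_*)$. All these sets of words are recursively enumerable, because $E$, $h$ and the tours are computable.

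\smallskip
\emph{Step 4: proof of (ii).} For each $y\in Y$, choose a shortest walk in $E$ from $\hat o$ to an element over $y$. Attach the corresponding path graphs to $E_k$ at $\hat o$. This gives a finite poset $Q\simeq N_k$ with a map $\iota:Q\to E$. Only the first two entries of a shortest walk can lie in $\up\hat o$, so $\iota^{-1}(\up\hat o)$ is connected. Put
\[
P=\{(p,z)\in Q\times E:z\leq\iota(p)\},\qquad f(p,z)=h(z).
\]
The inequality $(p,z)\leq(p,\iota(p))$ shows that $P\simeq Q$ and that $f^{-1}(\up y_*)$ is connected.

If $y\leq f(p,z)$, then some $(p,z')\leq(p,z)$ lies over $y$. Since $f$ is surjective, it follows that $f$ is full. It also follows that each component of $f^{-1}(\up y)$ has an element over $y$. Any walk from that element to $(\hat o,\hat o)$ has an image with word in $L_y$. Finally, $P$ contains the tour $\tau_k$ through the embedding $z\mapsto(z,z)$ of $E_k$. So $f$ is admissible.

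\smallskip
\emph{Step 5: few addresses are ambiguous.} We turn to (i). Let $f:P\to Y$ be admissible, with $P$ $r$-small. Let $V_c\subseteq\Q^{2r}$ be spanned by the displacements in colour $c$ of the closed walks in $P$. These displacements factor through a homomorphism $\pi_1(P)\to\pi_1(\Gamma)$, so $\dim V_c<r$. Put $V=\bigoplus_cV_c$.

Call two vertices of the same colour $c$ \emph{equivalent} if their addresses are congruent modulo $V_c$. Call a vertex \emph{bad} if it is equivalent to a different vertex. Suppose that some colour had at least $2r$ bad vertices. Then we could find a forest with $r$ edges, each joining two equivalent vertices of that colour. Such a forest involves at most $2r$ addresses, which are affinely independent. The differences along its edges would be $r$ linearly independent vectors in $V_c$, a contradiction. The vertex $o$ is not bad, as it is alone in its colour. Hence there are fewer than $b$ bad vertices.

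Order the set $\widetilde Y=Y\times\bigl((\Q^{2r})^{D+2}/V\bigr)$ by
\[
(y,u)\leq(y',u')\iff y\leq y'\text{ and }u'=u+\Delta(y,y').
\]
A walk in $\widetilde Y$ is determined by its start and its image in $Y$. The map $\Psi=(h,\pos):E\to\widetilde Y$ preserves order. Fix $p_*\in P$ over $y_*$. For $p\in P$, let $\varphi(p)$ be $\pos(\hat o)$ plus the displacement of a walk from $p_*$ to $p$. This is well defined modulo $V$, and $\Phi=(f,\varphi):P\to\widetilde Y$ preserves order.

We claim that $\Phi(P)\subseteq\Psi(E)$. Two elements over $y$ in the same component of $f^{-1}(\up y)$ have the same value of $\varphi$, since closed walks in $\up y$ have displacement zero. In particular, $\Phi$ sends every element over $y_*$ to $\Psi(\hat o)$. Now let $p$ lie over $y$. Its component in $f^{-1}(\up y)$ contains an element $p'$ over $y$ that starts a walk given by the pair $(y,L_y)$. This walk ends over $y_*$, and it has the same displacement as a walk in $E$ from some $z\in h^{-1}(y)$ to $\hat o$. Thus $\Phi(p)=\Phi(p')=\Psi(z)$, as claimed.

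\smallskip
\emph{Step 6: a map to $X$.} Give $\Psi(E)$ the order induced from $\widetilde Y$. We first observe the following.
\begin{itemize}
\item[$(**)$] If $\Psi(z)\leq\Psi(z')$, then every vertex of $\tp z'$ is equivalent to a vertex of $\tp z$.
\end{itemize}
Indeed, let $v'\in\tp z'$ have colour $c$. Then $h(z')_c=1$, which is minimal in $\Gamma$, so $h(z)_c=1$. Thus $\tp z$ has a vertex $v$ of colour $c$. The step from $h(z)$ to $h(z')$ has displacement zero in colour $c$, so $m(v)\equiv m(v')$ modulo $V_c$.

For each $\eta\in\Psi(E)$ choose $z\in\Psi^{-1}(\eta)$ and put $s(\eta)=\tp z$, a simplex of $X$. Let $S$ be the union of the closed stars of the bad vertices, and take $\kappa$ from $(*)$. Define a continuous map $g:\Psi(E)\to X$ on each simplex $\eta_0<\dots<\eta_t$ as follows.
\begin{itemize}
\item If $s(\eta_0)$ has no bad vertex, then $s(\eta_i)\subseteq s(\eta_0)$ for all $i$ by $(**)$. Map the simplex affinely into $s(\eta_0)$, sending $\eta_i$ to the barycentre of $s(\eta_i)$, and then apply $\kappa$.
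\item If $s(\eta_0)$ has a bad vertex, map the simplex to the point $\kappa(S)$.
\end{itemize}
Faces of a simplex of the first kind are of the first kind. Suppose that a simplex of the second kind has a face of the first kind, with least element $\eta_i$. Then $s(\eta_i)\subseteq s(\eta_0)\subseteq S$ by $(**)$, so both rules send this face to $\kappa(S)$. Hence $g$ is well defined and continuous.

If $\tp z$ has no bad vertex, then $s(\Psi(z))=\tp z$, by $(**)$ applied in both directions. This has two consequences. First, $g$ is constant over $\up y_*$, with value $\kappa(o)$. Second, if a walk $\ell$ in $E$ comes from an edge loop of $X$ without bad vertices, then $g\Psi(\ell)$ traces the image of that loop under $\kappa$.

\smallskip
\emph{Step 7: surjectivity on $\pi_1$.} The pair $(y_*,L_*)$ gives an index $k$ and a walk $\alpha$ in $P$ whose image starts at $y_*$ and has the same word as $h(\tau_k)$. The last step of $\theta$ descends from a square to $\hat o$, while the walks $\ell_i$ use only vertices and edges of the cubical complex. So the generator read at that step occurs in $h(\tau_k)$ only with exponent $-1$, and it never cancels. It follows that the words of $h(\ell_1\theta\cdots\ell_i\theta)$, for $i=1,\dots,q$, lie in this order on the geodesic from $1$ to the word of $h(\tau_k)$ in the Cayley tree of $F(Y)$.

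The path traced by $f(\alpha)$ in this tree must pass through all of them. Thus $\alpha$ has consecutive subwalks $\alpha_1,\dots,\alpha_q$, with ends over $y_*$, such that $f(\alpha_i)$ and $h(\ell_i\theta)$ have the same word. The walks $\Phi(\alpha_i)$ and $\Psi(\ell_i\theta)$ both start at $\Psi(\hat o)$, so they agree after repetitions and backtracks are deleted. Close each $\alpha_i$ to a loop at $p_*$ inside the connected set $f^{-1}(\up y_*)$. Since $g$ is constant over $\up y_*$, the map $g\Phi$ sends this loop to the homotopy class of $g\Psi(\ell_i)$.

There are $b$ layers, which meet only in $o$, and there are fewer than $b$ bad vertices. So some layer of $N_k^+$ has no bad vertex. Using the loops of that layer, we see that the image of $\pi_1(P)$ under $g\Phi$ contains $\kappa_*\pi_1(N_k^+,o)$. Let $\chi:X\to N_k^+$ collapse the other wedge summands. The restriction of $\chi\kappa$ to $N_k^+$ is homotopic to the identity, so $\chi g\Phi$ is surjective on $\pi_1$. Therefore $P\succeq N_k$.
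\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with (b). Given the sequence $N_k$, choose $r\geq1$ such that $\pi_1(N_1)$ is generated by $r$ elements. Let $\cC$ be the code obtained from Propositions~\ref{prop:address} and~\ref{prop:walks} with this $r$. Every $N_k$ is homotopy equivalent to a model of $\cC$.

Conversely, let $P$ be a model of $\cC$. If $P$ is $r$-small, the two propositions give $P\succeq N_k$ for some $k$. Otherwise $\pi_1(P)$ surjects onto the fundamental group of a bouquet $B$ of $r$ circles. As $B$ is aspherical, this surjection is induced by a map, and so $P\succeq B\succeq N_1$. By Proposition~\ref{prop:main}, a manifold $M$ of dimension at least $3$ realizes $\cC$ exactly when $M\succeq N_k$ for some $k$. For the other direction of (b), list the order complexes of all models of dimension at most $n$ and apply Proposition~\ref{prop:main}.

For (a), the $d$-manifolds realizing a code are closed upwards by Proposition~\ref{prop:main}. Given a triangulated manifold $M$, we can search for a model $P$, a simplicial map from an iterated barycentric subdivision of $M$ to the order complex of $P$, and derivations showing that each generator of $\pi_1(P)$ lies in the image. By simplicial approximation, this search succeeds exactly when $M$ realizes the code. Triangulations of $d$-manifolds can themselves be listed, by searching for PL homeomorphisms from the vertex links to a sphere or a ball. So the class is recursively enumerable.

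Conversely, if $\cM$ is nonempty, recursively enumerable and closed upwards, apply (b) to a list of its members. The empty class is given by the code $\{\{1\},\{2\}\}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}

We use three facts from $3$-manifold topology; see \cite{AFW}. Fundamental groups of compact $3$-manifolds are residually finite. A simply connected closed $3$-manifold is $S^3$. The group of a nontrivial knot is nonabelian.

The $3$-manifolds whose fundamental group has a nontrivial finite quotient form a recursively enumerable class that is closed upwards. Its closed members are all closed $3$-manifolds other than $S^3$. Theorem~\ref{thm:main} gives the first claim of (a). Using nonabelian finite quotients instead gives (b).

For $d\geq4$, every finite presentation can be turned effectively into a closed $d$-manifold with the presented fundamental group. A code as in the second claim of (a) would therefore let us list the finite presentations of nontrivial groups. Those of the trivial group can also be listed. Triviality of finitely presented groups would then be decidable, contrary to the Adian--Rabin theorem \cite{LS}.

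For primes $p$ and $q$ we have $L(p,1)\succeq L(q,1)$ only if $p=q$. Given a nonempty recursively enumerable set of primes, apply Theorem~\ref{thm:main}(b) to the corresponding lens spaces. The empty set is given by $\{\{1\},\{2\}\}$. The converse in (c) follows from the search described above. \qed

\medskip
Two examples show how the picture in \cite{MT} changes once the fields cover the space.

\begin{example}[The role of the empty codeword]\label{ex:faces}
If $\emptyset\in\cC$ and $\cC$ passes the test of \cite{MT}, then $\cC$ is a model of itself. It has a least element, so it is contractible, and every manifold of dimension at least $3$ realizes $\cC$.

In contrast, let $\cC_K$ be the code of nonempty faces of a finite connected complex $K$. It also passes the test and is a model of itself. By Lemma~\ref{lem:nerve} and Proposition~\ref{prop:main}, a manifold $M$ of dimension $d\geq3$ realizes $\cC_K$ if and only if $M\succeq K$. If $K$ triangulates the $m$-torus, then the $d$-torus realizes $\cC_K$ exactly when $d\geq m$. If $K$ triangulates $\R P^m$ with $m\geq2$, then $\R P^d$ realizes $\cC_K$ exactly when $d\leq m$, by the Borsuk--Ulam theorem. So connected codes detect more than the fundamental group.

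For $d\geq3$, the space $\R^d$ realizes $\cC_K$ if and only if $K$ is simply connected. Necessity is Lemma~\ref{lem:nerve}, and holds for every $d$. For sufficiency, take the open realization on a closed ball constructed in Proposition~\ref{prop:main} and remove the boundary. The fields stay connected, and no codeword is lost because each occurs on an open set. The boundary of a triangle gives the code in the introduction. By the Adian--Rabin theorem, no algorithm decides which codes without the empty codeword are realized by $\R^3$.
\end{example}

\begin{example}[Connectedness constraints in $\R^d$]\label{ex:logic}
The logic $\mathcal{B}c$ of \cite{KNPZ} is the quantifier-free language of Boolean algebras with a connectedness predicate. Interpret it over the regular closed subsets of $\R^d$, where $d\geq3$. Let $K$ be a finite connected flag complex. A formula of $\mathcal{B}c$ can say that sets $F_v$, indexed by the vertices of $K$, are nonempty, connected and cover $\R^d$, and that for $u\neq v$ the union $F_u\cup F_v$ is connected exactly when $uv$ is an edge. The last condition means that the intersection graph of the sets is the $1$-skeleton of $K$.

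Given such sets, enlarge them to connected open sets with the same intersection graph. Their nerve is simply connected by Lemma~\ref{lem:nerve}. It lies between the $1$-skeleton of $K$ and $K$, so $K$ is simply connected. Conversely, if $K$ is simply connected, realize $\cC_K$ by closed connected sets on a ball. The closures of small open neighbourhoods of these sets, taken within the interior of the ball, satisfy the formula.

A finite presentation can be turned effectively into a flag complex with the presented fundamental group. Hence satisfiability of $\mathcal{B}c$ over the regular closed subsets of $\R^d$ is undecidable for every $d\geq3$.
\end{example}

\end{document}
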